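# Limits of Equilibrium Existence in Femtocell Markets With Three or More Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study market share competition among $n$ congestible network service providers (NSPs), extending the femtocell duopoly of Ren, Park and van der Schaar. The users' valuations of quality of service (QoS) have a positive continuous density on $[0,\beta]$. For $n\ge3$, we show that a feasible pure Nash equilibrium exists for all QoS functions only if the density is constant on $[\beta/2^n,\beta]$. This condition is also sufficient when the density is maximal at $\beta$, so the factor $2^{-n}$ is exact. In particular, the uniform distribution is the only one that guarantees an equilibrium for every $n$. Slow QoS degradation does not restore existence. For every non-uniform continuously differentiable density and all large $n$, we construct markets without an equilibrium whose QoS functions are arbitrarily close to constant and whose subscription dynamics converges at all prices. Three NSPs suffice if the density is also strictly monotone and its hazard rate has a positive derivative.

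## I. Introduction

An NSP that considers offering femtocell service must predict the revenue that each spectrum sharing scheme would earn against its competitors. Ren, Park and van der Schaar [1] base this prediction on a pure Nash equilibrium (NE) of a game in which the NSPs choose market shares. For one incumbent with constant QoS and one congestible entrant, they prove existence when the valuation density is non-increasing and continuously differentiable and the shares are strategic substitutes [1, Theorem 3]. For uniform valuations, their condition limits how fast the entrant's QoS degrades [1, Corollary 3]. They list additional NSPs and general QoS functions for incumbents as future directions.

We determine how far the guarantee extends in these directions, for positive continuous densities on $[0,\beta]$.

In the first part of the paper, the QoS functions are arbitrary. If $n\ge3$ and the density is not constant on $[\beta/2^n,\beta]$, some market with $n$ NSPs has no feasible pure NE. Conversely, if the density is constant on this interval and no larger elsewhere, every such market has one. Uniform valuations, often adopted for convenience, are therefore the only ones that work for all numbers of NSPs.

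In the second part, we ask whether slow degradation helps, as it does in [1]. For any non-uniform continuously differentiable density and sufficiently many NSPs, it does not. For truncated exponential valuations, existence fails with three NSPs, even though the density is decreasing, the shares are strategic substitutes, and the subscription dynamics is a contraction. Thus the direct three-NSP analogue of [1, Theorem 3] is false.

Section II discusses earlier work and Section III sets up the game. Sections IV and V treat general and slowly-degrading QoS functions. Section VI returns to an incumbent with constant QoS, and Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

The duopoly that we extend appears in [1] and its precursor [2]. Quantity competition with different qualities was studied by Gal-Or [3]. Our expression for prices as a sum over quality layers is the upgrades approach of Johnson and Myatt [4].

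For a homogeneous good with inverse demand $z$, Novshek [5] obtained existence for any number of firms and general costs. His main condition is $z'(s)+sz''(s)\le0$. Amir [6] gave results for log-concave demand, and Kukushkin [7] proved a fixed-point theorem for decreasing responses to the sum of the rivals' actions. In our game, the effect of a rival also depends on its QoS. Section V shows that arbitrarily small QoS differences and congestion can destroy existence even when Novshek's inequality holds strictly.

The closest impossibility results are those of Harks and Klimm. They showed that only affine and certain exponential cost functions guarantee a pure NE in weighted congestion games [8] and in congestion games with variable demands [9]. Their constructions may choose the players' resource sets freely. Here the sets of quality layers are nested, there are no private utilities or costs, and one QoS function specifies each player. Exponential functions are not exceptions in our setting, and for each $n$ we find the exact range on which linearity is forced.

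The idea of turning asymmetric interactions into an improvement cycle comes from [8], [9] and from the cycle test of Monderer and Shapley [10]. Our positive result adapts the potential for linear Cournot games in [10]. The main contributions are the counterexamples.

## III. Model

### A. NSPs

NSP $i\in\{1,\dots,n\}$ chooses a market share $\lambda_i\in[0,1]$ and provides QoS $q_i=g_i(\lambda_i)$. A *market* is a list $(g_1,\dots,g_n)$. A profile $\lambda$ is *feasible* if $\sum_i\lambda_i\le1$.

*Assumption 1:* Each $g_i:[0,1]\to(0,\infty)$ is non-increasing and continuously differentiable.

### B. Users

There is a unit mass of users. A user with valuation $\alpha$ obtains $\alpha q_i-p_i$ from NSP $i$ at price $p_i$, and zero without a subscription.

*Assumption 2:* The valuations lie in $[0,\beta]$. They have distribution function $F$ and a density $f$ that is positive and continuous on this interval.

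Put $z(s)=F^{-1}(1-s)$. Then $z\in C^1[0,1]$, $z(0)=\beta$, $z(1)=0$, and $z'=-1/f(z)<0$.

### C. Market Share Competition

For feasible shares $\lambda$ and qualities $q$, define

$$
N(t)=\sum_{j:\,q_j>t}\lambda_j,\qquad p_i=\int_0^{q_i}z(N(t))\,dt,\qquad \pi_i(\lambda,q)=\lambda_ip_i. \tag{1}
$$

These prices clear the market. Indeed, a user's utility from NSP $i$ is $\int_0^{q_i}[\alpha-z(N(t))]\,dt$. The integrand is non-increasing in $t$, and at level $t$ it is positive for a mass $N(t)$ of users. Users who are indifferent between NSPs of equal QoS are divided according to the chosen shares. For $n=2$ and $q_1>q_2$, (1) gives the prices in [1].

The revenue $R_i(\lambda)$ is $\pi_i(\lambda,q)$ evaluated at $q_j=g_j(\lambda_j)$. As in [1], all revenues are zero at infeasible profiles.

*Definition 1:* An *equilibrium* of a market is a feasible pure NE of this game.

We write the marginal revenue at fixed qualities as

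$$
\mu_i(\lambda,q)=\frac{\partial\pi_i}{\partial\lambda_i}=\int_0^{q_i}\big[z(N(t))+\lambda_iz'(N(t))\big]\,dt. \tag{2}
$$

*Remark 1 (Feasibility):* Definition 1 discards the trivial NE in which the NSPs jointly demand more than the whole market. The profile $(1,1)$ is discarded in [1] for the same reason.

*Remark 2 (Interiority):* At an equilibrium, $\sum_i\lambda_i<1$. Otherwise an active NSP of lowest QoS would earn zero and gain by halving its share. It follows that every share is positive, since a small positive share earns a positive revenue.

## IV. Femtocell Market With General QoS Functions

### A. Existence and Its Limit

We begin with the sufficient condition.

**Theorem 1.** *Suppose that $f$ is constant on $[\beta/2^n,\beta]$ and that $f\le f(\beta)$ on $[0,\beta]$. Then every market with $n$ NSPs has an equilibrium.*

*Proof:* See Appendix A. $\square$

The factor $2^{-n}$ arises because, under linear demand, each NSP takes at most half of the demand left by the NSPs above it. Our first main result shows that the density must be constant on the entire range that $n$ NSPs can reach in this way.

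**Theorem 2.** *Let $n\ge3$. If $f$ is not constant on $[\beta/2^n,\beta]$, then some market with $n$ NSPs has no equilibrium.*

*Proof:* See Appendix C. $\square$

Combining the two theorems gives the following characterization.

**Corollary 1.**

1. *Every market, with any number of NSPs, has an equilibrium if and only if the valuations are uniform.*
2. *Let $n\ge3$ and let $f$ be maximal at $\beta$. Every market with $n$ NSPs has an equilibrium if and only if $f$ is constant on $[\beta/2^n,\beta]$.* $\square$

For example, let $n\ge3$, and let $f$ increase strictly up to $\beta/2^n$ and remain constant afterwards. Existence is then guaranteed with $n$ NSPs and can fail with $n+1$.

Theorem 2 does not hold for two NSPs.

**Proposition 1.** *Let $z(s)=1-s/2-s^2/2$, which corresponds to a strictly increasing density. Then every market with two NSPs has an equilibrium.*

*Proof:* See Appendix D. $\square$

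### B. Reduction to Finite Games

A *menu* for NSP $i$ consists of one or two options, each a pair of a positive share and a positive quality. We write them as $(a_i^0,Q_i^0)$ and, if there is a second, $(a_i^1,Q_i^1)$, with $a_i^0<a_i^1$ and $Q_i^0>Q_i^1$. Let $\bar a_i$ be the largest share in the menu. In the *menu game*, each NSP selects an option and receives $\pi_i$.

The menus are *admissible* if $\sum_i\bar a_i<1$ and if $\mu_i(\lambda,q)>0$ for all $i$ whenever $(a,q)$ is a selection of options and $0\le\lambda\le a$.

In each of our constructions, three NSPs $A,B,C$ have two options and the others have one. Let $\xi_i\in\{0,1\}$ be the option selected by $i$. Let $\Delta_i$ be its revenue from option 1 minus its revenue from option 0.

**Lemma 1.** *Let the menus depend on $\tau>0$. Suppose that there are factors $\nu_i(\tau)>0$ and constants $J_{ik}>0$, for distinct $i,k\in\{A,B,C\}$, such that, as $\tau\to0$,*

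$$
\frac{\Delta_i}{\nu_i}\to e_i-\sum_{k\ne i}J_{ik}\xi_k,\qquad\text{where}\quad e_i=\frac12\sum_{k\ne i}J_{ik}. \tag{3}
$$

*If the numbers*

$$
J_{AB}-J_{AC},\qquad J_{BC}-J_{BA},\qquad J_{CA}-J_{CB} \tag{4}
$$

*are all positive or all negative, then the menu game has no pure NE for small $\tau$.*

*Proof:* If $J_{ik}>J_{il}$, the limit in (3) is positive when $\xi_k=0$ and negative when $\xi_k=1$, whatever $\xi_l$ is. With positive signs in (4), an NE would therefore satisfy $\xi_A=1-\xi_B$, $\xi_B=1-\xi_C$ and $\xi_C=1-\xi_A$. This is impossible. Negative signs reverse the cycle. $\square$

**Lemma 2.** *If the game defined by $n$ admissible menus has no pure NE, then some market with $n$ NSPs has no equilibrium.*

*Proof:* See Appendix B. $\square$

## V. Femtocell Market With Slowly-Degrading QoS

The QoS functions produced by Lemma 2 fall steeply, which the conditions in [1] are designed to exclude. We now show that steepness is not needed.

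The *subscription dynamics* is that of [1]. Prices are fixed, and in each period every user makes the choice that is best at the previous period's QoS levels.

**Theorem 3.** *Let $f$ be continuously differentiable and not constant. There is $n_0\ge3$ such that, for each $n\ge n_0$, some constant $L$ has the following property. For every sufficiently small $\epsilon>0$, there is a market with*

$$
g_i(0)=1+(n-i)\epsilon^2,\qquad -L\epsilon^3\le g_i'\le0\qquad(i=1,\dots,n) \tag{5}
$$

*that has no equilibrium, although its subscription dynamics converges for all prices and all initial shares.*

*If, in addition, $f$ is strictly monotone and*

$$
f^2+(1-F)f'>0\quad\text{on }[0,\beta], \tag{6}
$$

*then one can take $n_0=3$. The market then also satisfies $\partial^2R_i/\partial\lambda_i\partial\lambda_k<0$ for all $i\ne k$ throughout the feasible set.*

*Proof:* See Appendix E. $\square$

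Condition (6) says that the hazard rate has a positive derivative. It is equivalent to $z'(s)+sz''(s)<0$, the strict form of Novshek's inequality.

For $f(\alpha)=Ce^{-k\alpha}$ on $[0,\beta]$ with $k>0$, the left side of (6) equals $C^2e^{-k(\alpha+\beta)}>0$. Three NSPs therefore suffice for every truncated exponential density, however close to uniform it is.

The slopes in (5) are small even relative to the QoS gaps between NSPs. This is the type of condition that ensures convergence in [1, Theorem 2]. The users settle at any prices, but the NSPs have no stable choice of shares.

## VI. Entry Against a Constant-QoS Incumbent

The incumbent in [1] has a constant QoS that exceeds the entrant's. Keeping this assumption does not restore existence when there are three or more entrants with general QoS functions.

**Corollary 2.** *Suppose that $sz(s)$ has a unique maximizer $s^*$ on $[0,1]$, and put $\alpha^*=z(s^*)$. Let $m\ge3$, and suppose that $f$ is not constant on $[\alpha^*/2^m,\alpha^*]$. Then some market with a constant-QoS incumbent and $m$ entrants of uniformly lower QoS has no equilibrium.*

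*Proof:* See Appendix F. $\square$

In such a market, the equilibrium revenue on which [1] bases entry and technology selection is undefined.

## VII. Conclusion

We showed that uniform valuations are the only ones that guarantee an equilibrium for all QoS functions and all numbers of NSPs. For a fixed $n\ge3$, the exact range on which a constant density is forced is $[\beta/2^n,\beta]$. For non-uniform continuously differentiable densities and sufficiently many NSPs, existence fails even under arbitrarily slow degradation.

Our examples use nonlinear QoS functions, and the gains from deviating can be small. They do not settle linearly-degrading QoS, approximate equilibria, or a constant-QoS incumbent with exactly two entrants. For fixed $n$, we proved sufficiency only for densities that are maximal at $\beta$.

## Appendix A: Proof of Theorem 1

Put $b=1/f(\beta)$, $\ell(s)=\beta-bs$, and $\sigma=(1-2^{-n})\beta/b<1$. Then $z=\ell$ on $[0,\sigma]$, and $z\le\ell$ on $[0,1]$ because $z'\le-b$.

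Consider the game on $[0,1]^n$ with $z$ replaced by $\ell$ and no feasibility constraint. Its payoffs are

$$
\tilde R_i=\lambda_iq_i\big(\theta_i(q_i)-b\lambda_i\big),\qquad \theta_i(q)=\beta-b\sum_{j\ne i}\lambda_j\min\{1,q_j/q\}.
$$

A unilateral deviation by $i$ changes $\tilde R_i$ and

$$
\Phi=\sum_j\lambda_jq_j(\beta-b\lambda_j)-b\sum_{j<k}\lambda_j\lambda_k\min\{q_j,q_k\}
$$

by the same amount. A maximizer $\lambda$ of the continuous function $\Phi$ is therefore an NE of this game. Its payoffs are non-negative because a zero share is available.

Suppose $\lambda_i>0$, and write $\theta=\theta_i(q_i)$. Then $\theta\ge b\lambda_i>0$. If $\lambda_i>\theta/(2b)$, reducing the share to $\theta/(2b)$ lowers neither $q_i$ nor $\theta_i(q_i)$. It thus earns at least $q_i\theta^2/(4b)>\tilde R_i$, a contradiction. Hence $2b\lambda_i\le\theta$.

Order the NSPs so that $q_1\ge\dots\ge q_n$, and put $s_i=\lambda_1+\dots+\lambda_i$. Since $\theta_i(q_i)\le\ell(s_{i-1})$, induction gives $\ell(s_i)\ge\ell(s_{i-1})/2>0$ for every $i$. Therefore $s_n\le\sigma$.

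It follows that $\lambda$ is feasible and that $R_i(\lambda)=\tilde R_i(\lambda)$. A feasible deviation has $R_i\le\tilde R_i$, and an infeasible one earns zero. Hence $\lambda$ is an equilibrium. $\blacksquare$

## Appendix B: Proof of Lemma 2

For $t\in[0,\bar a_i]$, let $\hat g_i(t)$ be the largest quality among the options with share at least $t$. This function is left-continuous. For large $k$, choose $g_i^k$ satisfying Assumption 1 that equals $\hat g_i$ on $[0,\bar a_i]\setminus(a_i^0,a_i^0+1/k)$ and equals $1/k$ on $[\bar a_i+1/k,1]$.

Suppose that all these markets have equilibria $\lambda^k$, with qualities $q^k$. Pass to a subsequence along which $(\lambda^k,q^k)\to(\lambda,q)$.

If $\lambda_i>\bar a_i$, the revenue of NSP $i$ tends to zero. Reducing its share to $a_i^0$ would earn at least $a_i^0Q_i^0\,z(1-\lambda_i^k+a_i^0)$, which has a positive limit. Hence $\lambda\le\bar a$.

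Since $\sum_i\bar a_i<1$, each deviation to a fixed $t\in[0,\bar a_i]$ is feasible for large $k$. By continuity of $\pi_i$,

$$
\pi_i(\lambda,q)\ge\pi_i\big((t,\lambda_{-i}),(\hat g_i(t),q_{-i})\big). \tag{7}
$$

In particular, $\lambda_i>0$. As $\pi_i$ is strictly increasing in $q_i$, taking $t=\lambda_i$ gives $q_i\ge\hat g_i(\lambda_i)$. Monotonicity of $g_i^k$ gives $q_i\le\hat g_i(t)$ for every $t<\lambda_i$. By left-continuity, $q_i=\hat g_i(\lambda_i)$.

Thus each $q_i$ belongs to an option $(a_i,q_i)$ with $\lambda_i\le a_i$. Admissibility and (7) with $t=a_i$ force $\lambda_i=a_i$. Now (7) shows that $(a,q)$ is a pure NE of the menu game, a contradiction. $\blacksquare$

## Appendix C: Proof of Theorem 2

By Lemmas 1 and 2, it suffices to construct admissible menus that satisfy (3) with a common sign in (4). Once the $J_{ik}$ are specified, $e_i$ denotes the number defined in (3).

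Let $\sigma$ be the largest number such that $z$ is affine on $[0,\sigma]$. By hypothesis, $z(\sigma)>\beta/2^n$. For $S,v>0$ with $S+v<1$, put

$$
w(t)=z(S)-z(S+v)+t\,[z'(S)-z'(S+v)]. \tag{8}
$$

In both cases below, option 0 of NSP $C$ is $(\tau^3,Q)$. We fix $Q$ by requiring $\Delta_C=\nu_Ce_C$ when $\xi_A=\xi_B=0$. The revenue of this option increases continuously from zero to infinity with $Q$. The required revenue is positive, of order $1$ in Case 1 and of order $\tau$ in Case 2. Hence $Q$ exists and tends to infinity.

All other qualities stay bounded. The choices of $A$ and $B$ therefore change the revenue of this option by $O(\tau^3)$. The option changes their revenues by $O(\tau^3)$ relative to the absence of $C$. Both errors vanish in (3).

### Case 1: $\sigma=0$

Choose $\delta\in(0,1)$ such that, on $[0,\delta]$,

$$
\min z>\delta\max|z'|\qquad\text{and}\qquad\max|z'|<2\min|z'|.
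$$

Consider $x,y>0$, $S=x+y$, and $v\ge S$ with $S+v<\delta$. For $t\in[0,S]$, both $w(t)$ and $m(t)=z(S)+tz'(S)$ are positive. Put $u(t)=t[z(t)-z(S)]$.

*Step 1: Some such $x,y,v$ satisfy $u(x)/w(x)\ne u(y)/w(y)$.*

Suppose instead that $u(x)w(y)=u(y)w(x)$ always. Divide by $y$ and let $y\to0$ with $S$ and $v$ fixed. Writing $H=\beta-z$, we get $SH'(S)w(0)=H(S)w(S)$. With $s=S+v$, this reads

$$
H'(s)-H'(S)=k(S)\,[H(s)-H(S)],\qquad k(S)=\frac{H'(S)}{H(S)}-\frac1S, \tag{9}
$$

for $0<2S\le s<\delta$.

Subtracting (9) at two values of $s$ near $\delta$ shows that $k(S)$ is a constant $k$ on $(0,\delta/2)$. Integrating its definition gives $H(S)=H'(0)Se^{kS}$. Letting $S\to0$ in (9) gives $H'(s)-kH(s)=H'(0)$. Together these imply $e^{ks}=1$ on $(0,\delta/2)$. Hence $k=0$ and $z$ is affine near zero, contradicting $\sigma=0$.

*Step 2: The menus.* Exchanging $x$ and $y$ if necessary, choose $d_A,d_B$ with

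$$
u(x)/w(x)>d_A>d_B>u(y)/w(y)>0. \tag{10}
$$

For constants $\kappa\in(0,1)$ and $c_A,c_B>\kappa$, use the following menus. Every other NSP has the single option $(\tau^3,1)$.

| NSP | Option 0 | Option 1 |
|---|---|---|
| $A$ | $(x,\ 1+\tau c_A)$ | $(x+\tau d_A,\ 1)$ |
| $B$ | $(y,\ 1+\tau\kappa)$ | $(y+\tau d_B,\ 1+\tau\kappa-\tau c_B)$ |
| $C$ | $(\tau^3,\ Q)$ | $(v,\ \kappa)$ |

For small $\tau$, the total share is below $\delta$. The integrand of (2) is then positive, so the menus are admissible.

By selecting option 1, NSP $A$ gains $\tau d_A[m(x)-\kappa w(x)\xi_C]+o(\tau)$ on the layers below 1. It loses the layers $(1,1+\tau c_A)$. Among these, $B$ occupies $(1,1+\tau\kappa)$ exactly when $\xi_B=0$. The same accounting for $B$, and direct substitution for $C$, give

$$
\begin{aligned}
\Delta_A/\tau&\to d_Am(x)-c_Axz(x)+\kappa u(x)-\kappa u(x)\xi_B-\kappa d_Aw(x)\xi_C,\\
\Delta_B/\tau&\to d_Bm(y)-c_Byz(S)-\kappa u(y)\xi_A-\kappa d_Bw(y)\xi_C,\\
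\Delta_C/\tau&\to e_C-\kappa v|z'(S+v)|\,(d_A\xi_A+d_B\xi_B).
\end{aligned}
$$

These expressions define the $J_{ik}$, which do not depend on $c_A$ or $c_B$. By (10), all three numbers in (4) are positive.

Finally, choose $c_A,c_B$ so that the constant terms equal $e_A,e_B$. Since $e_A,e_B=O(\kappa)$, both $c_A$ and $c_B$ have positive limits as $\kappa\to0$. They therefore exceed $\kappa$ when $\kappa$ is small. This establishes (3) with $\nu_i=\tau$.

### Case 2: $\sigma>0$

*Step 1: The base shares.* Write $z(s)=\beta-bs$ on $[0,\sigma]$, and put

$$
r=(z(\sigma)/\beta)^{1/n}\in(1/2,1),\qquad s_k=\beta(1-r^k)/b,\qquad a_k=s_k-s_{k-1}.
$$

The $a_k$ are distinct and $s_n=\sigma$. For $1\le k\le n$,

$$
z(s_k)-ba_k=\beta r^{k-1}(2r-1)\ge\rho:=\beta r^{n-1}(2r-1)>0. \tag{11}
$$

Let $(A,B,C)=(n-2,n-1,n)$ and $S=s_{n-1}$. By maximality of $\sigma$, there are arbitrarily small $\eta>0$ with $z'(\sigma+\eta)\ne-b$. Put $v=a_n+\eta$, and take such an $\eta$ small enough that $\sigma+2\eta<1$ and

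$$
w>0\ \text{ on }[0,1],\qquad z+vz'>0\ \text{ on }[0,\sigma+2\eta]. \tag{12}
$$

This is possible by (11) and because $w\to ba_n$ uniformly as $\eta\to0$. The affine function $w$ has nonzero slope, so $w(a_A)\ne w(a_B)$. Set

$$
d_A=\frac{w(a_A)+2w(a_B)}3,\qquad d_B=\frac{2w(a_A)+w(a_B)}3,\qquad \gamma=\frac{b^2a_B}{z(S)}.
$$

*Step 2: The menus.* Fix $\Gamma$ with $(\Gamma-2)\rho>2\max|z'|$.

- Each NSP $k<n$ has the option $(a_k,\Gamma^{n-1-k})$. For $A$ and $B$, this is option 0.
- For $i\in\{A,B\}$, option 1 has share $a_i+\tau d_i$. Its quality is fixed by requiring $\Delta_i=\tau^2e_i$ when the other of $A,B$ selects option 0 and $C$ is absent.
- Option 1 of $C$ is $(v,\tau\gamma)$.

To verify admissibility, consider $k<n$. Allow the NSPs other than $C$ to have shares at most $a_j+O(\tau)$ and qualities within $O(\tau)$ of their base values. Above level $2\Gamma^{n-2-k}$, we have $N(t)\le s_k+O(\tau)$, so the integrand of (2) is at least $\rho-O(\tau)$ by (11). Below that level, it is at least $-\max|z'|$. Hence

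$$
\mu_k\ge\Gamma^{n-2-k}\big[(\Gamma-2)\rho-2\max|z'|\big]-O(\tau)>0.
$$

In particular, $\mu_A,\mu_B>0$ at the base profile. Since $\pi_i$ is locally affine in $q_i$ with positive slope, the quality of option 1 is below that of option 0 by an amount of order $\tau$, as required. Finally, $\mu_C>0$ by (12), and the total share is below $\sigma+2\eta$.

*Step 3: The interactions.* Put $\Lambda=s_{n-3}+\lambda_A+\lambda_B<\sigma$ and $h=\lambda_Bq_B$. In the absence of $C$,

$$
\pi_A=\lambda_Aq_A\,z(s_{n-3}+\lambda_A)-b\lambda_Ah,\qquad \pi_B=h\,z(\Lambda).
$$

In each expression, the only term that depends on both choices is $-b\lambda_Ah$. By the equation defining its quality, option 1 of $B$ raises $h$ by $\tau d_Bba_B/z(S)+O(\tau^2)$.

Option 1 of $C$ subtracts $\tau\gamma\lambda_i[z(\Lambda)-z(\Lambda+v)]$ from $\pi_i$ for $i=A,B$, and it earns $\tau\gamma v\,z(\Lambda+v)$. Therefore (3) holds with $\nu_i=\tau^2$ and

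$$
J_{AB}=J_{BA}=\gamma d_Ad_B,\qquad J_{iC}=\gamma d_iw(a_i),\qquad J_{Ci}=\gamma v|z'(S+v)|\,d_i\quad(i=A,B).
$$

The numbers in (4) are positive multiples of $d_B-w(a_A)$, $w(a_B)-d_A$ and $d_A-d_B$. Each of these equals $[w(a_B)-w(a_A)]/3\ne0$. $\blacksquare$

## Appendix D: Proof of Proposition 1

Write $x,y$ for the shares and $h_i(t)=tg_i(t)$. Extend $z$ as a polynomial and drop the feasibility constraint. On $[0,1]^2$,

$$
R_1=h_1(x)z(x)-\tfrac12\,h_1(x)h_2(y)\min\Big\{\frac1{g_1(x)},\frac1{g_2(y)}\Big\}(1+2x+y),
$$

and $R_2$ is symmetric. Restrict NSP $i$ to the compact set $X_i=\{t:h_i(t)=\max_{[0,t]}h_i\}$, which contains zero.

On $X_1\times X_2$, each factor in the subtracted term is non-negative, non-decreasing and supermodular, and hence so is their product. After reversing one player's order, we have a supermodular game with continuous payoffs and compact strategy sets. Such a game has a pure NE [11]. Its payoffs are non-negative.

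Next, $R_1=h_1(x)[(1-\omega)z(x)+\omega z(x+y)]$, where $\omega=\min\{1,g_2(y)/g_1(x)\}$. The bracket is non-increasing in $x$. Any $x$ with a positive payoff is thus weakly improved by a maximizer of $h_1$ on $[0,x]$, which lies in $X_1$. The same holds for NSP 2, so the profile is an NE on $[0,1]^2$.

If $x+y>1$, an NSP of lowest QoS would have a negative payoff. The NE is therefore feasible, and it is an equilibrium of the original game. $\blacksquare$

## Appendix E: Proof of Theorem 3

*Step 1: Choice of $n$.* Here $z\in C^2[0,1]$. We require

$$
nz'(s)+sz''(s)<0\quad\text{on }[0,1]. \tag{13}
$$

The function $nz(s)+sz'(s)$ then decreases strictly and has a unique zero $S=n\lambda^\circ\in(0,1)$. We also require some $j\in\{2,\dots,n-1\}$ to satisfy

$$
D:=z(j\lambda^\circ)-z((j-1)\lambda^\circ)-\lambda^\circ z'((j-1)\lambda^\circ)\ne0. \tag{14}
$$

Condition (13) holds for large $n$, and $S\to1$ and $\lambda^\circ\to0$ as $n\to\infty$. Since $f$ is not constant, $z''$ has a fixed nonzero sign on some closed subinterval of $(0,1)$. For large $n$, this subinterval contains a suitable $[(j-1)\lambda^\circ,j\lambda^\circ]$, which gives (14).

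Under (6), condition (13) holds for every $n$. If $f$ is strictly monotone, then $z$ is strictly convex or strictly concave, so (14) holds for every $n\ge3$.

Fix $n$, and put $(A,B,C)=(j-1,j,j+1)$.

*Step 2: The base profile.* For $q_1\ge\dots\ge q_n$, put $q_{n+1}=0$ and $s_k=\lambda_1+\dots+\lambda_k$. Then

$$
\pi_i=\lambda_i\sum_{k\ge i}(q_k-q_{k+1})z(s_k). \tag{15}
$$

We regard (15) as a $C^2$ function of $(\lambda,q)$. When $q=\mathbf1$, we have $\mu_i=z(s_n)+\lambda_iz'(s_n)$. The only feasible zero of $\mu(\cdot,\mathbf1)$ is thus $\lambda^\circ\mathbf1$. The Jacobian there is

$$
z'(S)I+M^\circ\mathbf1\mathbf1^{\mathsf T},\qquad M^\circ=z'(S)+\lambda^\circ z''(S).
$$

By (13), $M^\circ<0$, so this matrix is negative definite.

Put $G_i=1+(n-i)\epsilon^2$ for $i\le n$, and $G_{n+1}=0$. The implicit function theorem gives $a=\lambda^\circ\mathbf1+O(\epsilon^2)$ with $\mu_i(a,G)=\epsilon^3$ for all $i$. Define

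$$
c_i=\frac{\epsilon^3}{a_i\,z(a_1+\dots+a_i)},\qquad L=\frac3{\lambda^\circ z(S)}.
$$

For small $\epsilon$, we have $0<c_i<L\epsilon^3$.

*Step 3: The menu game.* Let $\partial_i=\partial/\partial\lambda_i-c_i\,\partial/\partial q_i$ and $M_{ik}=\partial_i\partial_k\pi_i(a,G)$. With each $s_k$ evaluated at $a$, put

$$
\begin{aligned}
X_k&=\sum_{l\ge k}(G_l-G_{l+1})z'(s_l)-c_k[z(s_k)-z(s_{k-1})],\\
Y_k&=\sum_{l\ge k}(G_l-G_{l+1})z''(s_l)-c_k[z'(s_k)-z'(s_{k-1})],\\
D_k&=z(s_k)-z(s_{k-1})-a_kz'(s_{k-1}).
\end{aligned}
$$

Differentiating (15) gives, for $i<k$,

$$
M_{ik}=X_k+a_iY_k,\qquad M_{ki}=X_k+a_kY_k+c_kD_k. \tag{16}
$$

All these numbers tend to $M^\circ<0$ as $\epsilon\to0$. Moreover, $M_{CA}=M_{CB}$ and

$$
M_{AB}M_{BC}-M_{BA}M_{AC}=(a_A-a_B)(Y_BX_C-X_BY_C)-c_BD_BM_{AC}.
$$

Each of $a_A-a_B$, $X_B-X_C$ and $Y_B-Y_C$ is $O(\epsilon^2)$, so the first term on the right is $O(\epsilon^4)$. The second has exact order $\epsilon^3$, because $D_B\to D\ne0$. For small $\epsilon$, the positive numbers

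$$
\theta=M_{AC}/M_{AB},\qquad\theta'=M_{BC}/M_{BA}
$$

are therefore distinct. Set $d_A=(\theta+2\theta')/3$, $d_B=(2\theta+\theta')/3$, $d_C=1$, and $J_{ik}=-d_id_kM_{ik}$. The numbers in (4) are positive multiples of $d_B-\theta$, $\theta'-d_A$ and $d_A-d_B$. Each of these equals $(\theta'-\theta)/3$.

Give every NSP the option $(a_i,G_i)$. For $i\in\{A,B,C\}$, add option 1, $(a_i+\tau d_i,G_i')$, where $G_i'$ makes $\Delta_i=\tau^2e_i$ when the others select option 0. Since $\partial\pi_i/\partial q_i=\lambda_iz(s_i)$,

$$
G_i'=G_i-\tau d_ic_i+O(\tau^2).
$$

Taylor's theorem now gives (3) with $\nu_i=\tau^2$. By Lemma 1, the menu game has no pure NE when $\epsilon$ is fixed and $\tau$ is small.

*Step 4: Piecewise linear QoS functions.* Define continuous functions $\hat g_i$ with slopes in $\{0,-L\epsilon^3\}$ as follows.

- Each $\hat g_i$ equals $G_i$ on $[0,a_i]$.
- For $i\in\{A,B,C\}$, it then falls to $G_i'$ and stays there until $\bar a_i=a_i+\tau d_i$. This second flat piece exists for small $\tau$ because $c_i<L\epsilon^3$.
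- Each $\hat g_i$ falls throughout $[\bar a_i,1]$.

For small $\epsilon$, these functions are positive and have disjoint ranges, so (15) applies at all feasible profiles. We show that any equilibrium $\lambda$, with qualities $q$, uses only menu shares.

By Remark 2, $\lambda$ is interior. The one-sided first-order conditions are

$$
|\hat g_i'(\lambda_i-)|\,\lambda_iz(s_i)\le\mu_i(\lambda,q)\le|\hat g_i'(\lambda_i+)|\,\lambda_iz(s_i). \tag{17}
$$

Thus $\mu(\lambda,q)\to0$ and $q\to\mathbf1$ as $\epsilon\to0$, uniformly in $\tau$. By compactness and Step 2, all equilibria tend to $\lambda^\circ\mathbf1$. For small $\epsilon$, we therefore have $L\lambda_iz(s_i)\ge2$.

Now (17) gives $\mu_i=0$ when the right slope is zero, and $\mu_i\ge2\epsilon^3$ when the left slope is nonzero. Consequently,

$$
|\mu_i-\epsilon^3|\ge\epsilon^3\quad\text{unless }\lambda_i\text{ is a menu share}, \tag{18}
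$$

$$
(\lambda_i-a_i)(\mu_i-\epsilon^3)\ge\epsilon^3|\lambda_i-a_i|\quad\text{if }\lambda_i\notin[a_i,\bar a_i]. \tag{19}
$$

Near $(\lambda^\circ\mathbf1,\mathbf1)$, the Jacobian of $\mu$ in $\lambda$ remains negative definite as a quadratic form. Also, $|q_i-G_i|\le L\epsilon^3|\lambda_i-a_i|$. Hence, for some $\chi>0$ independent of $\epsilon$ and $\tau$,

$$
\sum_i(\lambda_i-a_i)\big[\mu_i(\lambda,q)-\mu_i(a,G)\big]\le-\big(\chi-O(\epsilon^3)\big)\|\lambda-a\|^2\le0.
$$

Fix a small $\epsilon$. The terms with $\lambda_i\in[a_i,\bar a_i]$ are $O(\tau)$, so (19) implies $\|\lambda-a\|=O(\tau)$. It follows that $\mu_i=\epsilon^3+O(\tau)$. For small $\tau$, (18) forces every $\lambda_i$ to be a menu share. The equilibrium would then be a pure NE of the menu game, contradicting Step 3.

*Step 5: Smoothing.* Extend each $\hat g_i$ linearly beyond $[0,1]$ and mollify it. This gives smooth functions that satisfy (5) and converge uniformly to $\hat g_i$.

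Suppose that all the resulting markets had equilibria, and let $\lambda$ be a limit point. Any deviation from $\lambda$ with total share below one is eventually feasible, so it is unprofitable in the limit. By continuity, every feasible deviation is unprofitable. This contradicts Step 4, so one of the smooth markets has no equilibrium.

*Step 6: Subscription dynamics and strategic substitutes.* Treat non-subscription as choice $n+1$, with zero price and zero QoS. Given the previous period's qualities, the mass of users choosing among NSPs $1,\dots,i$ is

$$
1-\min_{k\le i}\ \max_{l>i}\ F\!\left(\frac{p_k-p_l}{q_k-q_l}\right).
$$

By (5), every denominator is at least $\epsilon^2/2$ for small $\epsilon$. Each term is thus Lipschitz in its denominator with constant $2\epsilon^{-2}\max_\alpha\alpha f(\alpha)$, regardless of the prices. Since $|g_i'|\le L\epsilon^3$, the update map on feasible profiles has Lipschitz constant $O(\epsilon)$. It is a contraction for small $\epsilon$.

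Finally, (15) and (5) give, uniformly over feasible profiles,

$$
\frac{\partial^2R_i}{\partial\lambda_i\partial\lambda_k}=z'(s_n)+\lambda_iz''(s_n)+O(\epsilon^2)\qquad(i\ne k).
$$

Under (6), $z'(s)+tz''(s)<0$ on the compact set $0\le t\le s\le1$. These derivatives are therefore negative for small $\epsilon$. $\blacksquare$

## Appendix F: Proof of Corollary 2

The function $s\mapsto z(s^*+(1-s^*)s)$ corresponds to the valuations conditioned on $[0,\alpha^*]$. Apply Appendix C to it, and multiply all shares by $1-s^*$. We obtain $m$ menus with $\sum_i\bar a_i<1-s^*$. For the inverse demand $z(s^*+\cdot)$, they have positive marginal revenues as in the definition of admissibility, and their game has no pure NE.

Form the functions $g_i^k$ of Appendix B, and add an incumbent, NSP 0, with constant QoS $k$. Suppose that all these markets have equilibria. As in Appendix B, each entrant's limiting share is at most $\bar a_i$. The share $s^*$ is therefore feasible for the incumbent when $k$ is large.

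The incumbent's revenue is $k\lambda_0z(\lambda_0)+O(1)$, so its equilibrium share tends to $s^*$. The rest of Appendix B now applies with $z(s^*+\cdot)$ in place of $z$. It produces a pure NE of the menu game, a contradiction. $\blacksquare$

## References

[1] S. Ren, J. Park, and M. van der Schaar, "Entry and spectrum sharing scheme selection in femtocell markets," arXiv:1204.4262, 2012.

[2] S. Ren, J. Park, and M. van der Schaar, "User subscription, revenue maximization, and competition in communications markets," arXiv:1008.5367, 2010.

[3] E. Gal-Or, "Quality and quantity competition," *Bell J. Econ.*, vol. 14, 1983.

[4] J. P. Johnson and D. P. Myatt, "Multiproduct Cournot oligopoly," *RAND J. Econ.*, vol. 37, 2006.

[5] W. Novshek, "On the existence of Cournot equilibrium," *Rev. Econ. Stud.*, vol. 52, 1985.

[6] R. Amir, "Cournot oligopoly and the theory of supermodular games," *Games Econ. Behav.*, vol. 15, 1996.

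[7] N. S. Kukushkin, "A fixed-point theorem for decreasing mappings," *Econ. Lett.*, vol. 46, 1994.

[8] T. Harks and M. Klimm, "On the existence of pure Nash equilibria in weighted congestion games," *Math. Oper. Res.*, vol. 37, 2012.

[9] T. Harks and M. Klimm, "Congestion games with variable demands," *Math. Oper. Res.*, vol. 41, pp. 255–277, 2016.

[10] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[11] D. M. Topkis, *Supermodularity and Complementarity*. Princeton Univ. Press, 1998.
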